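# Stochastic Gradient Descent-Ascent with Designed Orders & Averaging: The Optimal Rate Is Quasi-Polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract.** In finite-sum minimax optimization, the order in which the components are visited affects the rate of convergence. On strongly monotone problems, the squared error after $T$ steps is $O(T^{-1})$ with independent sampling, $\tilde O(T^{-2})$ with shuffling, and $\tilde O(T^{-4})$ for stochastic extragradient (SEG) with flip-flop anchoring. We determine where this progression ends for quadratic problems, constant stepsizes and averaged outputs. With a fixed order that does not depend on the data, plain stochastic gradient descent-ascent (SGDA) with equal-weight averaging attains
$$\exp\big(-\Theta(\log^2T/\log(n\kappa\log T))\big)$$
in every dimension, where $n$ is the number of components and $\kappa$ the condition number. No order and no weighted average does better. For SEG we find a phase transition in the ratio $\theta$ of the extrapolation stepsize to the update stepsize. The best rate is $\tilde\Theta(T^{-2})$ for $\theta>1/2$, is $\tilde\Theta(T^{-4})$ for $\theta=1/2$, and beats every polynomial for rational $\theta<1/2$.

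## 1 Introduction

Consider the finite-sum minimax problem
$$\min_x\max_y\ f(x,y):=\frac1n\sum_{i=1}^n f_i(x,y).\tag{1}$$
SGDA and same-sample SEG use one component per step, so the user must choose an *order* of the components.

For strongly-convex-strongly-concave $f$ and fixed $n$, shuffling improves the squared error of independent sampling from $O(T^{-1})$ to $\tilde O(T^{-2})$ [5, 7]. Chae, Yun and Kim [4] reached $\tilde O(T^{-4})$ with SEG-FFA, which combines flip-flop shuffling, an anchoring step, and the stepsize ratio $1/2$. Their principle is that an epoch should *match* a deterministic method to second order. They asked whether matching can be carried to higher orders, and without anchoring.

The known lower bounds are discouraging. Rajput et al. [16] found data-dependent permutations that converge exponentially in one dimension. In higher dimensions they proved an $\Omega(T^{-2})$ last-iterate bound for all permutation-based SGD, even on quadratics. We therefore ask:

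> ***How fast can SGDA and SEG converge when the order of the components is chosen as well as possible?***

We study this question for quadratic components, constant stepsizes, and outputs that average the iterates. This class contains quadratic games and least squares. It is also the class for which flip-flop was introduced [16], and on which the lower bounds of [4] are proved.

### 1.1 Our Contributions

- We show that shuffled SGDA, and SEG with $\theta\ge1/2$ under *any* order, converge only polynomially (Theorem 4.1).
- We prove that an order depending only on $(n,\kappa,T)$ makes averaged SGDA converge faster than every polynomial (Theorem 5.3). The main tool is an equal-weight Carathéodory theorem for low-degree polynomials (Theorem 5.1).
- We prove a lower bound that matches in $n$, $\kappa$ and $T$, up to an absolute constant in the exponent (Theorem 5.4). It holds even for data-dependent orders and weights. A version holds for SGD on least squares.
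- We show that the ratio $1/2$ of SEG-FFA is the threshold between polynomial and superpolynomial convergence (Theorem 5.5).
- With anchoring, we obtain squared gradient norm $T^{-2+o(1)}$ on convex-concave quadratics (Corollary 5.6). The guarantee of SEG-FFA, which also covers nonquadratic problems, is $\tilde O(T^{-1/3})$.

**Table 1.** Squared error on strongly monotone quadratics with a constant stepsize, for fixed $n\ge2$ and $\kappa\ge10$.

| Method | Upper bound | Lower bound |
|---|---|---|
| SGDA, shuffling | $\tilde O(T^{-2})$ [5] | $\Omega(T^{-2})$ ([16], Thm. 4.1)† |
| SEG-FFA | $\tilde O(T^{-4})$ [4] | $\Omega(T^{-4})$ (Thm. 4.1) |
| SEG, $\theta>1/2$, best order | $\tilde O(T^{-2})$ (Thm. 5.5) | $\Omega(T^{-2})$ (Thm. 4.1) |
| SEG, $\theta=1/2$, best order | $\tilde O(T^{-4})$ (Thm. 5.5) | $\Omega(T^{-4})$ (Thm. 4.1) |
| SEG, rational $\theta<1/2$, best order | $O(T^{-k})$ for all $k$ (Thm. 5.5) | – |
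| **SGDA, best order** | $T^{-\Omega(\log T/\log\log T)}$ (Thm. 5.3) | $T^{-O(\log T/\log\log T)}$ (Thm. 5.4) |

† [16] treats the last iterate. Theorem 4.1 treats averages, for stepsizes at most $1/(2n^2L)$.

## 2 Related Works

**Optimal orders.** Gradient balancing [11] chooses permutations from the data. Cha et al. [3] show that it is optimal among permutation-based methods for smooth strongly convex minimization. Our orders are not concatenations of permutations. In quasi-stochastic approximation, deterministic inputs combined with averaging give nearly quartic rates [10]. Deterministic inputs are also the basis of Markov chain quasi-Monte Carlo [15].

**Splitting and extrapolation.** Shaw and Whalley [17] interpret flip-flop as Strang splitting. Theorem 4.1(a) is an analogue, for the distance to the solution, of Sheng's order barrier for splittings with positive coefficients [18]. Higher accuracy is known to be possible with signed combinations of runs at different stepsizes [6], and with product formulas that use varying, signed steps [13]. SGDA here uses one positive stepsize and equal weights. Full-batch and variance-reduced methods converge linearly, so our results concern what ordering can achieve, not oracle complexity.

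**Cubature and designs.** Replacing random paths by a few paths with the same iterated moments is the idea of cubature on Wiener space [12, 8], where the weights may be unequal. To obtain equal weights we follow the Fourier method of Kuperberg, Lovett and Peled [9]. We replace their symmetry and local decodability hypotheses by a rounding lemma, in the spirit of low-degree testing on grids [2]. Our lower bound is a quantitative relative of the classical rank bound on the number of cubature nodes [19].

## 3 Notations and Problem Settings

Let $n\ge2$ and $[n]=\{1,\dots,n\}$. Write $z=(x,y)$, $F_i=(\nabla_xf_i,-\nabla_yf_i)$ and $F=\frac1n\sum_iF_i$. The letters $c,C,C_0$ denote positive absolute constants.

**Assumption 3.1 (Quadratic Components).** $F_iz=A_i(z-z^*)+b_i$, where $\|A_i\|\le L$ and $\sum_ib_i=0$.

**Assumption 3.2 (Strong Monotonicity).** The mean $A=\frac1n\sum_iA_i$ satisfies $\langle Az,z\rangle\ge\mu\|z\|^2$ with $\mu>0$. We put $\kappa=L/\mu$.

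**Assumption 3.3 (Normalization).** $\|z_0-z^*\|\le1$ and $\|b_i\|\le L$ for all $i$.

The components need not be monotone. Assumption 3.3 only fixes the scale: without it, distances are multiplied by $\max\{\|z_0-z^*\|,\max_i\|b_i\|/L\}$.

Let $\mathcal Q$ be the class of all affine problems, in all dimensions, that satisfy these assumptions. Each of them embeds in a quadratic game with the same constants. Indeed, in the coordinates $u=(x+y)/\sqrt2$ and $v=(x-y)/\sqrt2$, the saddle gradient of $v^\top F_iu$ is $(F_iu,A_i^\top v)$, and the subspace $v=0$ is invariant. Hence our lower bounds apply to (1).

Given an order $i_1,\dots,i_T\in[n]$, same-sample SEG is
$$z_t=z_{t-1}-\eta F_{i_t}\big(z_{t-1}-\theta\eta F_{i_t}z_{t-1}\big).\tag{2}$$
SGDA is the case $\theta=0$, standard SEG has $\theta=1$, and SEG-FFA has $\theta=1/2$. We always assume $\theta\ge0$ and $0<\eta\max\{1,\theta\}\le1/L$.

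An *average* $\bar z$ is any convex combination of $z_0,\dots,z_T$. Define
$$\mathcal E_\theta(T)=\inf_{\eta,\ \text{order},\ \text{weights}}\ \sup_{\mathcal Q}\|\bar z-z^*\|^2,\qquad \Lambda=\frac{\log^2T}{\log(n\kappa\log T)}.$$

## 4 Shuffling and Long Extrapolation Are Polynomially Slow

We first rule out the familiar choices.

**Theorem 4.1.** *Let $\kappa\ge10$, and let $\theta=0$ or $\theta\ge1/2$. For every $\eta$ there is a two-dimensional problem in $\mathcal Q$ with the following properties.*

*(a) If $\theta\ge1/2$, then every order and every average satisfy*
$$\|\bar z-z^*\|\ge c\min\Big\{1,\ \frac{\theta-1/2}{T}+\frac1{T^2}\Big\}.$$
*This remains true if the iterate may be replaced at any time by a convex combination of earlier iterates, as in SEG-FFA.*

*(b) If $\theta=0$, then every order satisfies $\|z_t-z^*\|\ge c/T$ for all $t\le T$.*

*(c) If $\theta=0$, $\eta\le1/(2n^2L)$, and the order is a concatenation of permutations, then every average satisfies $\|\bar z-z^*\|\ge c/T$.*

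The proof, in Appendix D.1, also shows what a good order must do. The example has solution $(0,0)$. Whatever the order, $y-x^2/2$ settles at a level of order $(\theta-\frac12)\eta$. So the average of $y$ can vanish only if the average of $x^2$ is of order $(\frac12-\theta)\eta$.

For SGDA, this means that $x$ must fluctuate at scale $\sqrt\eta$, as it does under independent sampling. Shuffling reduces the fluctuations to $O(\eta)$ and therefore leaves a bias.

## 5 SGDA-DA: SGDA with a Designed Order and Averaging

### 5.1 Design Principle: Matching Independent Sampling

On quadratics, the *expected* iterate of SGDA under independent sampling is exactly the iterate of deterministic GDA (see, e.g., [1, 6]). We seek a short list of index sequences whose plain average reproduces this expectation to very high order, on all problems at once.

#### 5.1.1 Existence of Exact Designs

A *word* is an element $w\in[n]^m$, and $\mathbb E$ denotes expectation over a uniform word. A function on $[n]^m$ has *degree at most $r$* if it is a sum of functions that each depend on at most $r$ coordinates.

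**Theorem 5.1.** *Let $g_1,\dots,g_D:[n]^m\to\mathbb Z$ have degree at most $r$ and absolute value at most $H$, where $H\ge1$. Suppose that $n^r$ divides $M$ and*
$$M^{1/4}\ge\max\{1000(9n)^r,\ 2D\log(20MDH)\}.$$
*Then there are words $w^1,\dots,w^M$ with $\frac1M\sum_lg_j(w^l)=\mathbb Eg_j$ for every $j$.*

The proof is in Appendix A. The weights are equal, the equalities are exact, and the length $m$ enters only through $\log H$.

#### 5.1.2 Designing SGDA-DA

Given a budget $T\ge(n\kappa)^{C_0}$, set
$$\ell=\log^2T,\quad m=\lceil\sqrt T\rceil,\quad\eta=\frac{\ell}{\mu m},\quad d=\lceil32\kappa\ell\rceil,\quad r=\Big\lfloor\frac{\log T}{50\log(2nd)}\Big\rfloor.\tag{3}$$
Let $M$ be the largest multiple of $n^r$ not exceeding $T^{1/5}$. Write $W^w_t$ for the affine map formed by the first $t$ SGDA steps along a word $w\in[n]^m$.

**Proposition 5.2.** *There are words $w^1,\dots,w^M$, depending only on $(n,\kappa,T)$, such that for every problem in $\mathcal Q$ and every $z$, the errors*
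$$e_t=\frac1M\sum_{l=1}^MW_t^{w^l}z-(I-\eta F)^tz$$
*satisfy*
$$\max\Big\{\|e_m\|,\ \Big\|\frac1m\sum_{t=1}^me_t\Big\|\Big\}\le e^{-c\Lambda}(1+\|z-z^*\|).$$

The proof is in Appendix B. To place these words on a single trajectory, take an Eulerian circuit of the complete directed graph on $[M]$ with loops. In this cyclic sequence, every ordered pair occurs consecutively exactly once.

> **SGDA-DA.** Run SGDA with stepsize $\eta$ in epochs of $m$ steps. Epoch $k=0,\dots,J$ follows the word $w^{l_k}$, where $l_0,l_1,\dots$ runs around the circuit and $J$ is the largest multiple of $M^2$ with $(J+1)m\le T$. Output the equal-weight average of all iterates of epochs $1,\dots,J$.

The average is never fed back into the iteration.

### 5.2 Convergence Analysis of SGDA-DA

**Theorem 5.3.** *If $T\ge(n\kappa)^{C_0}$, then on every problem in $\mathcal Q$ the output of SGDA-DA satisfies*
$$\|\bar z-z^*\|^2\le\exp\Big(-\frac{c\log^2T}{\log(n\kappa\log T)}\Big).$$

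The proof is in Appendix C.1. The next theorem shows that this rate cannot be improved.

**Theorem 5.4.** *Let $\kappa\ge10$ and $T\ge n\kappa$, and consider SGDA with any stepsize $\eta\le1/L$.*

*(a) There is a problem in $\mathcal Q$ on which every order and every average satisfy $\|\bar z-z^*\|^2\ge e^{-C\Lambda}$.*

*(b) There is a problem in $\mathcal Q$ with symmetric matrices $\mu I\preceq A_i\preceq5\mu I$ on which every order and every average satisfy*
$$\|\bar z-z^*\|^2\ge\exp\big(-C\log^2T/\log(n\log T)\big).$$

Thus $\mathcal E_0(T)=e^{-\Theta(\Lambda)}$ when $\kappa\ge10$ and $T\ge(n\kappa)^{C_0}$. For bounded $\kappa$, the same rate is optimal for SGD on least squares.

The hard problem is fixed before the order, so random and adaptive orders are covered. In that problem, one block of every iterate is a matrix of rank at most one, while the same block of the solution has rank greater than $T$. See Appendix D.2.

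We next turn to SEG.

**Theorem 5.5.** *Fix $n$, $\theta$ and $\kappa\ge10$. As $T\to\infty$,*
$$\mathcal E_\theta(T)=\begin{cases}\tilde\Theta(T^{-2})&\text{if }\theta>1/2,\\ \tilde\Theta(T^{-4})&\text{if }\theta=1/2,\\ O(T^{-k})\text{ for every }k&\text{if }\theta\in[0,1/2)\text{ is rational.}\end{cases}$$

The proof is in Appendix C.2. On quadratics, the advantage of SEG-FFA over shuffled SGDA proved in [4] is therefore reversed once the order is unrestricted.

Finally, anchoring extends the method to monotone problems. The *anchored* step with anchor $a$ is $z\leftarrow(1-\eta L)z+\eta La-\eta F_iz$.

**Corollary 5.6.** *Fix $n$. Suppose that Assumptions 3.1 and 3.3 hold and that $F$ is monotone. Run anchored SGDA-DA repeatedly, using each output as the next anchor and starting point. With suitable run lengths and at most $T$ steps in total, the mean $\bar a$ of the outputs satisfies*
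$$\|F\bar a\|^2\le L^2T^{-2}\exp\big(O(\sqrt{\log T\log\log T})\big).$$

The proof is in Appendix C.3. The exponent $2$ is optimal even for deterministic full-gradient methods [20].

## 6 Conclusion

On strongly monotone quadratics, the best order makes averaged constant-stepsize SGDA converge quasi-polynomially, and no order does better. The order that achieves this imitates independent sampling. For SEG, superpolynomial convergence is lost at the ratio $\theta=1/2$.

The results have three limitations.

- They are asymptotic, and the constant $C_0$ is large.
- The order can be found by finite search, but we give no efficient construction.
- Quadratic components are essential to the argument, since independent sampling is itself biased on nonquadratic problems [6].

Varying stepsizes, and the exact rate for $0<\theta<1/2$, remain open.

## References

[1] F. Bach, E. Moulines. Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. *NeurIPS*, 2013.

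[2] M. Bafna, S. Srinivasan, M. Sudan. Local decoding and testing of polynomials over grids. *Random Structures & Algorithms*, 2020.

[3] J. Cha, J. Lee, C. Yun. Tighter lower bounds for shuffling SGD: Random permutations and beyond. *ICML*, 2023.

[4] J. Chae, C. Yun, D. Kim. Stochastic extragradient with flip-flop shuffling & anchoring: Provable improvements. *NeurIPS*, 2024. arXiv:2501.00511.

[5] A. Das, B. Schölkopf, M. Muehlebach. Sampling without replacement leads to faster rates in finite-sum minimax optimization. *NeurIPS*, 2022.

[6] A. Dieuleveut, A. Durmus, F. Bach. Bridging the gap between constant step size stochastic gradient descent and Markov chains. *Annals of Statistics*, 2020.

[7] K. Emmanouilidis, R. Vidal, N. Loizou. Stochastic extragradient with random reshuffling: Improved convergence for variational inequalities. *AISTATS*, 2024.

[8] S. Hayakawa, K. Tanaka. Monte Carlo construction of cubature on Wiener space. arXiv:2008.08219.

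[9] G. Kuperberg, S. Lovett, R. Peled. Probabilistic existence of regular combinatorial structures. *GAFA*, 2017.

[10] C. K. Lauand, S. Meyn. Extremely fast convergence rates for extremum seeking control with Polyak-Ruppert averaging. arXiv:2206.00814.

[11] Y. Lu, W. Guo, C. De Sa. GraB: Finding provably better data permutations than random reshuffling. *NeurIPS*, 2022.

[12] T. Lyons, N. Victoir. Cubature on Wiener space. *Proc. R. Soc. Lond. A*, 2004.

[13] K. Murota, J. W. Dai, B. Koczor. Product formulae with exponentially improved overhead. arXiv:2611.37887.

[14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[15] A. B. Owen, S. D. Tribble. A quasi-Monte Carlo Metropolis algorithm. *PNAS*, 2005.

[16] S. Rajput, K. Lee, D. Papailiopoulos. Permutation-based SGD: Is random optimal? *ICLR*, 2022.

[17] L. Shaw, P. A. Whalley. Randomised splitting methods and stochastic gradient descent. arXiv:2504.04274.

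[18] Q. Sheng. Solving linear partial differential equations by exponential splitting. *IMA J. Numer. Anal.*, 1989.

[19] A. H. Stroud. *Approximate Calculation of Multiple Integrals*. Prentice-Hall, 1971.

[20] T. Yoon, E. K. Ryu. Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm. *ICML*, 2021.

## A Useful Lemmata and the Proof of Theorem 5.1

We use hypercontractivity [14, Theorem 10.21]: if $h:[n]^m\to\mathbb R$ has degree at most $r$, then
$$\mathbb Eh^4\le(9n)^r(\mathbb Eh^2)^2.\tag{4}$$

Write $|x|_{\mathbb Z}$ for the distance from $x$ to the nearest integer. In the two lemmata, $p_a$ denotes the restriction of a function $p$ to words with last letter $a$. If $p$ has degree at most $r$, where $r\ge1$, then $p_a-p_1$ has degree at most $r-1$.

**Lemma A.1.** *If $p$ is integer-valued of degree at most $r$, then $n^r\mathbb Ep\in\mathbb Z$.*

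*Proof.* This is clear if $m=0$ or $r=0$. Otherwise use $\mathbb Ep=\mathbb Ep_1+\frac1n\sum_a\mathbb E(p_a-p_1)$ and induction on $m$. ∎

**Lemma A.2 (Rounding).** *Let $p$ be real-valued of degree at most $r$, with $\delta:=\mathbb E|p|_{\mathbb Z}^2\le(9n)^{-r}/1296$. Then some integer-valued $q$ of degree at most $r$ satisfies $\mathbb E(p-q)^2\le2\delta$.*

*Proof.* We use induction on $m$, for all $r$ simultaneously. If $m=0$ or $r=0$, round the constant $p$.

Otherwise let $\delta_a=\mathbb E|p_a|^2_{\mathbb Z}$, and relabel the letters so that $\delta_1$ is the smallest. The $\delta_a$ have mean $\delta$, so
$$\delta_1\le\delta,\qquad\mathbb E|p_a-p_1|_{\mathbb Z}^2\le4\delta_a\le4n\delta\le(9n)^{-(r-1)}/1296.$$
By induction there is an integer-valued $q'$ of degree at most $r$ with $\mathbb E(p_1-q')^2\le2\delta_1$. For each $a\ne1$ there is also an integer-valued $q''_a$ of degree at most $r-1$ with $\mathbb E(p_a-p_1-q''_a)^2\le8\delta_a$.

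The function $q=q'+\sum_{a\ne1}\mathbf 1[w_m=a]\,q_a''$ is integer-valued of degree at most $r$. Put $h=p-q$. Then $\mathbb Eh_a^2\le(\sqrt2+\sqrt8)^2\delta_a$ for every $a$, so $\mathbb Eh^2\le18\delta$.

It remains to improve the constant. Pointwise, $h^2\le|h|_{\mathbb Z}^2+4h^4$ and $|h|_{\mathbb Z}=|p|_{\mathbb Z}$. By (4),
$$\mathbb Eh^2\le\delta+4(9n)^r(18\delta)^2\le2\delta.\qquad∎$$

**Proof of Theorem 5.1.** Put $g=(g_1,\dots,g_D)$, $\mathbf e(x)=\exp(2\pi\mathrm ix)$ and $\psi(u)=\mathbb E\,\mathbf e(\langle u,g-\mathbb Eg\rangle)$. By Lemma A.1, $M\mathbb Eg\in\mathbb Z^D$. For independent uniform words, Fourier inversion gives
$$\Pr\Big[\sum_{l=1}^Mg(w^l)=M\mathbb Eg\Big]=\int_{[-1/2,1/2]^D}\operatorname{Re}\psi(u)^M\,du.\tag{5}$$

We claim that $\operatorname{Re}\psi(u)^M\ge-\exp(-M^{1/4})$ for all $u$. This is immediate if $|\psi(u)|\le1-M^{-3/4}$.

Otherwise, let $p=\langle u,g-\mathbb Eg\rangle$ and write $\psi(u)=|\psi(u)|\mathbf e(\beta)$. Since $1-\cos2\pi x\ge8|x|_{\mathbb Z}^2$,
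$$8\,\mathbb E|p-\beta|_{\mathbb Z}^2\le1-|\psi(u)|\le M^{-3/4}.$$
Apply Lemma A.2 to $p-\beta$ and subtract means. Since $\mathbb Ep=0$, this gives $p=q-\mathbb Eq+h$, where $q$ is integer-valued, both $q$ and $h$ have degree at most $r$, and
$$\mathbb Eh=0,\qquad\mathbb Eh^2\le M^{-3/4}/4.$$
By Lemma A.1, $M\mathbb Eq\in\mathbb Z$. Therefore $\psi(u)^M=(\mathbb E\,\mathbf e(h))^M$.

The real part of $\mathbb E\,\mathbf e(h)$ is at least $1-2\pi^2\mathbb Eh^2\ge1/2$. Using $\mathbb Eh=0$, Cauchy–Schwarz and (4),
$$|\operatorname{Im}\mathbb E\,\mathbf e(h)|\le\frac{(2\pi)^3}6\mathbb E|h|^3\le6(9n)^{r/2}M^{-9/8}.$$
Hence $M|\arg\mathbb E\,\mathbf e(h)|\le12(9n)^{r/2}M^{-1/8}<1$. So $\operatorname{Re}\psi(u)^M>0$, which proves the claim.

If $\|u\|_\infty\le1/(40MDH)$, then $|\langle u,\sum_lg(w^l)-M\mathbb Eg\rangle|\le1/20$ for all words, so $\operatorname{Re}\psi(u)^M\ge1/2$. Thus (5) is at least
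$$\tfrac12(20MDH)^{-D}-\exp(-M^{1/4})>0.\qquad∎$$

## B Within-Epoch Error Analysis

This appendix proves Proposition 5.2. Normalize $L=1$ and $z^*=0$, so that $\mu=1/\kappa$ and $\eta=\kappa\ell/m$.

Choose $C_0$ so that $T\ge(n\kappa)^{C_0}$ implies $2nd\le T^{1/400}$, and also that $T$ exceeds any absolute constant needed below. Then $8\le r\le d$ and $r\log T=\Theta(\Lambda)$.

### B.1 Choice of the Words

Put $\xi_0(a)=1$, and $\xi_i(a)=\mathbf 1[a=i]-1/n$ for $i\in[n]$. For a pattern $v\in\{0,\dots,n\}^k$, write $|v|=k$, let $j(v)$ be its number of nonzero letters, and define
$$S_v^t(w)=\sum_{1\le t_1<\dots<t_k\le t}\xi_{v_1}(w_{t_1})\cdots\xi_{v_k}(w_{t_k}).$$
This function has degree at most $j(v)$. It has mean zero when $j(v)\ge1$.

We apply Theorem 5.1 to the following integer-valued functions of degree at most $r$:

- $n^rS_v^m$ and $n^r\sum_{t\le m}S_v^t$, for every $v$ with $|v|\le d$ and $1\le j(v)\le r$;
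- $n^8\Psi$, where $\Psi=\sum_{i\in[n]}\sum_{t\le m}(S^t_{(i)})^8$.

Their number is $D\le2d(1+nd)^r+1\le(2nd)^{r+1}$, and we may take $H=(nm)^{2d}$. Since $(2nd)^r\le T^{1/50}$, both terms in the maximum of Theorem 5.1 are $O(T^{1/40}\log T)$. Meanwhile $M^{1/4}\ge T^{1/20}/2$. So the theorem applies and provides $w^1,\dots,w^M$.

Each $S^t_{(i)}$ is a sum of $t$ independent centered variables bounded by $1$, so $\mathbb E\Psi=O(nm^5)$. Since $\Psi\ge0$, each chosen word satisfies $\Psi(w^l)\le M\mathbb E\Psi\le m^6$. Hence
$$|S_{(i)}^t(w^l)|\le m^{3/4}\qquad\text{for all }i,t,l.\tag{6}$$

### B.2 Stability under Amplified Noise

Represent affine maps by matrices acting on $(z,1)$. Put
$$\hat A_i=\begin{pmatrix}A_i&b_i\\0&0\end{pmatrix},\qquad\hat A_0=\begin{pmatrix}A&0\\0&0\end{pmatrix},\qquad B_a=\hat A_a-\hat A_0=\sum_{i=1}^n\xi_i(a)\hat A_i.$$
Their norms are at most $2$, $1$ and $3$, respectively. For $\zeta\in\mathbb C$ define
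$$W_t^w(\zeta)=(I-\eta\hat A_0-\eta\zeta B_{w_t})\cdots(I-\eta\hat A_0-\eta\zeta B_{w_1}).$$
The value $\zeta=1$ gives SGDA, and $\zeta=0$ gives GDA.

**Lemma B.1.** *Let $w$ satisfy (6), and let $|\zeta|\le Z:=m^{1/20}$. Then $\|W_t^w(\zeta)\|\le3$ for all $t\le m$. The upper left block of $W_m^w(\zeta)$ has norm at most $2e^{-\ell/4}$.*

*Proof.* Let $s=\lceil m^{17/20}\rceil$. Each factor is within $4\eta Z$ of $I$, and $4\eta Zs\le1/2$. By (6), the sum of $B_{w_t}$ over any interval has norm at most $4nm^{3/4}$.

A product of $s$ consecutive factors therefore equals $I-\eta s\hat A_0+E$, where the last row of $E$ vanishes and
$$\|E\|\le4\eta Znm^{3/4}+(4\eta Zs)^2\le\eta s\mu\,(4n\kappa+32\kappa^2\ell)\,m^{-1/20}\le\eta s\mu/4.$$
The last step uses $2nd\le T^{1/400}$ and $m^{1/20}\ge T^{1/40}$. Similarly $\eta s\le\mu/2$, so
$$\|I-\eta sA\|\le1-\eta s\mu+\tfrac12\eta^2s^2\le1-\tfrac34\eta s\mu.$$

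Such a product is thus an affine map with contraction factor $1-\eta s\mu/2$ and translation at most $\eta s\mu/4$. Any composition of these maps has translation at most $1/2$, so its matrix has norm at most $3/2$.

Fewer than $s$ factors are left over, and their product has norm at most $e^{1/2}<2$. This gives the first claim. The upper left block of $W_m^w(\zeta)$ has norm at most $2e^{-\eta\mu(m-s)/2}\le2e^{-\ell/4}$. ∎

### B.3 Proof of Proposition 5.2

Expanding the product gives
$$W_t^w(\zeta)=\sum_v(-\eta)^{|v|}\zeta^{j(v)}S_v^t(w)\,\hat A_{v_{|v|}}\cdots\hat A_{v_1}.$$
Let $w$ be a chosen word, set $\zeta=1$, and split the sum into four parts.

1. The terms with $j(v)=0$ sum to $(I-\eta\hat A_0)^t$.
2. The terms with $j(v)>r$ sum to a matrix of norm at most $3\sum_{j>r}Z^{-j}\le3Z^{-r}$. This follows from Lemma B.1 and Cauchy's estimate.
3. The terms with $1\le j(v)\le r$ and $|v|>d$ regroup into products of $\hat A_0$ and the $B_{w_t}$. Their sum has norm at most
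$$\sum_{k>d}\binom mk(4\eta)^k\le\sum_{k>d}(4e\kappa\ell/k)^k\le2^{-d}.$$
4. The remaining terms vanish when averaged over the chosen words, both at $t=m$ and after summing over $t\le m$.

Write $\bar W^w=\frac1m\sum_{t=1}^mW^w_t$ and $\varepsilon=3Z^{-r}+2^{-d}\le e^{-c\Lambda}$. We have shown that
$$\Big\|\frac1M\sum_lW_m^{w^l}-(I-\eta\hat A_0)^m\Big\|\le\varepsilon,\qquad\Big\|\frac1M\sum_l\bar W^{w^l}-\frac1m\sum_{t=1}^m(I-\eta\hat A_0)^t\Big\|\le\varepsilon.\tag{7}$$
Applying these matrices to $(z,1)$ proves the proposition. ∎

## C Convergence Bounds

### C.1 Proof of Theorem 5.3

Keep the notation of Appendix B. Let $o=(0,1)$ represent the solution, and let $y_k$ be the point at which epoch $k$ starts. Lemma B.1 gives $\|y_{k+1}\|\le2e^{-\ell/4}\|y_k\|+3$, so $\|y_k\|\le6$ for all $k$.

For $k\ge1$, the mean of the iterates of epoch $k$ is represented by
$$\bar W^{w^{l_k}}W_m^{w^{l_{k-1}}}(y_{k-1},1).$$
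By Lemma B.1, replacing $(y_{k-1},1)$ by $o$ changes this vector by at most $36e^{-\ell/4}$.

The pairs $(l_{k-1},l_k)$, $1\le k\le J$, cover $[M]^2$ uniformly. So $(\bar z,1)$ is within $36e^{-\ell/4}$ of
$$\Big(\frac1M\sum_l\bar W^{w^l}\Big)\Big(\frac1M\sum_lW_m^{w^l}\Big)o.$$
Since $\hat A_0o=0$, (7) and Lemma B.1 show that this vector is within $4\varepsilon$ of $o$. Hence $\|\bar z\|\le4\varepsilon+36e^{-\ell/4}$. The theorem follows because $\ell\ge\Lambda$. ∎

### C.2 Proof of Theorem 5.5

In the matrix notation of Appendix B.2, the step (2) with index $i$ is
$$P_i=1+X_i+\theta X_i^2,\qquad X_i=-\eta\hat A_i.$$
For a word $w$ of any length, write $P_w=P_{w_{|w|}}\cdots P_{w_1}$. Put $\bar X=\frac1n\sum_iX_i$.

**The case $\theta\ge1/2$.** The lower bounds are Theorem 4.1(a). For the upper bounds, repeat the flip-flop word $w=(1,\dots,n,n,\dots,1)$. As in [4], direct expansion gives
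$$P_w=1+2n\bar X+2n^2\bar X^2+(2\theta-1)\sum_iX_i^2+O(\eta^3).$$
For small $\eta$, this map contracts by the factor $1-n\eta\mu$ and moves $z^*$ by $O((2\theta-1)\eta^2+\eta^3)$. After $\lfloor T/2n\rfloor$ epochs, the distance to $z^*$ is
$$O\big(e^{-\eta\mu T/2}+(2\theta-1)\eta+\eta^2\big).$$
Taking $\eta=5\log T/(\mu T)$ gives both rates.

**The case $\theta<1/2$.** We reduce SEG to SGDA. In the next lemma, the $X_i$ are noncommuting indeterminates. Let $\mathcal A$ be the finite-dimensional real algebra of polynomials in them, modulo monomials of length greater than $k$, where $k\ge2$.

**Lemma C.1.** *Let $\theta\in[0,1/2)$ be rational. There are words $u_1,\dots,u_{n'}$ and a polynomial $p$, with $p(0)=1$ and $p'(0)>0$, such that $\frac1{n'}\sum_jP_{u_j}=p(\bar X)$ in $\mathcal A$.*

*Proof.* Let $\mathcal C$ be the convex cone generated by all $P_w$, including the empty word. The $P_i$ generate $\mathcal A$, so $\mathcal C$ has nonempty interior. We claim that this interior meets the subspace $\mathbb R[\bar X]$. If it does not, some nonzero linear functional $\phi$ is nonnegative on $\mathcal C$ and vanishes on $\mathbb R[\bar X]$.

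*Step 1: rescaling.* Put $Y_i=\log P_i$, $Y=\frac1n\sum_iY_i$ and $V_i=Y_i-Y$. Then
$$X_i=Y_i+\sigma Y_i^2+O(Y_i^3),\qquad\sigma=\tfrac12-\theta>0.$$
The monomials of length at most $k$ in $Y,V_1,\dots,V_{n-1}$ form a basis of $\mathcal A$. For $s>0$, let $\delta_s$ be the automorphism with $Y\mapsto s^2Y$ and $V_i\mapsto sV_i$.

The functional $\phi\circ\delta_{1/s}$ is a polynomial in $1/s$. Let $N$ be its degree and $\phi_0\ne0$ its leading coefficient. Whenever $\delta_sa_s\to a$ as $s\to0$, we have $s^N\phi(a_s)\to\phi_0(a)$.

Consequently $\phi_0\ge0$ on
$$\mathcal C_0=\Big\{\lim_{s\to0}\delta_sa_s:\ a_s\in\mathcal C\Big\}.$$
This set is closed, and it is closed under multiplication. Moreover,
$$\delta_s(s^{-2}\bar X)\to G:=Y+\frac\sigma n\sum_iV_i^2,$$
so $\phi_0$ vanishes on $\mathbb R[G]$.

*Step 2: elements of $\mathcal C_0$.* Let $t\ge0$. The powers $P_i^{\lfloor t/s\rfloor}$ show that $e^{tV_i}\in\mathcal C_0$. The flip-flop word has logarithm $2nY$ plus terms of length at least three. Its $\lfloor t/(2ns^2)\rfloor$-th power therefore shows that $e^{tY}\in\mathcal C_0$.

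Since $\sum_iV_i=0$, every $U\in\operatorname{span}\{V_i\}$ is a nonnegative combination of the $V_i$. By the Lie–Trotter formula, $e^{tY+U}\in\mathcal C_0$.

*Step 3: contradiction.* For independent Brownian motions $\beta^i$, solve the linear Stratonovich equation
$$dS_t=\Big(Y\,dt+\sqrt{2\sigma/n}\sum_iV_i\circ d\beta^i_t\Big)S_t,\qquad S_0=1.$$
By the Wong–Zakai theorem, $S_t$ is the limit in probability of the solutions driven by piecewise linear interpolations. By Step 2, $S_t\in\mathcal C_0$ almost surely. The Itô drift is $G$, so $\mathbb E\phi_0(S_t)=\phi_0(e^{tG})=0$. Hence $\phi_0(S_t)=0$ almost surely.

By the Cameron–Martin theorem, this almost sure identity persists when piecewise constant drifts are added to the $\beta^i$. Taking expectations gives
$$\phi_0\big(e^{t_j(G+U_j)}\cdots e^{t_1(G+U_1)}\big)=0$$
for all $j$, all $t_1,\dots,t_j\ge0$ and all $U_1,\dots,U_j\in\operatorname{span}\{V_i\}$. The coefficient of $t_1\cdots t_j$ shows that $\phi_0$ vanishes on every product of elements $G+U$. These products, together with $1$, span $\mathcal A$. So $\phi_0=0$, a contradiction.

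*Step 4: equal weights.* We now have an interior point $p(\bar X)=\sum_w\pi_wP_w$, a finite sum with $\pi_w\ge0$. Because the point is interior, we may assume that some nonempty word has positive weight. Normalize so that $\sum_w\pi_w=1$.

The conditions on $\pi$ are linear with rational coefficients, so we may take $\pi$ rational. Comparing terms of length zero and one gives $p(0)=1$ and $p'(0)=\sum_w\pi_w|w|>0$. Finally, repeat each word in proportion to its weight. ∎

Now substitute $X_i=-\eta\hat A_i$, and define affine operators $F'_j=(I-P_{u_j})/\eta$. One SGDA step on $F_j'$ is exactly SEG along $u_j$.

For small $\eta$, the Lipschitz constants of the $F'_j$ and their values at $z^*$ are $O(1)$, uniformly over $\mathcal Q$. By Lemma C.1, their mean has linear part $p'(0)A+O(\eta)$ and value $O(\eta^k)$ at $z^*$. So the mean is $p'(0)\mu/2$-strongly monotone, and its zero lies within $O(\eta^k)$ of $z^*$.

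None of these constants depends on $\eta$. We may therefore apply Theorem 5.3 to the $F_j'$, with budget $\lfloor T/\max_j|u_j|\rfloor$ and the corresponding stepsize $\eta=\tilde O(T^{-1/2})$. The squared error is $\tilde O(T^{-k})$, and $k$ is arbitrary. ∎

### C.3 Proof of Corollary 5.6

Let $a_0=z_0$. For $0\le k<K$, let $a_{k+1}$ be the output of SGDA-DA, started at $a_k$, on the components $F_iz+L(z-a_k)$. These components are $2L$-Lipschitz, and their mean is $L$-strongly monotone. Its zero $a_k^+$ satisfies $Fa_k^+=L(a_k-a_k^+)$. Monotonicity of $F$ then gives
$$\|a_k^+-z^*\|^2+\|a_k-a_k^+\|^2\le\|a_k-z^*\|^2.$$

If $\|a_k-z^*\|\le2$, the components have norm at most $5L$ at $a_k^+$, so the scale factor of Section 3 is at most $3$. By Theorem 5.3, a run of
$$T_0=\exp\big(O(\sqrt{\log K\log\log K})\big)$$
steps ensures $\|a_{k+1}-a_k^+\|\le1/K$. By induction, $\|a_k-z^*\|\le1+k/K\le2$ throughout.

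It follows that $\|Fa_{k+1}-L(a_k-a_{k+1})\|\le2L/K$. Since $F$ is affine, $\bar a=\frac1K\sum_{k=1}^Ka_k$ satisfies
$$\|F\bar a\|\le\frac{L\|a_0-a_K\|+2L}K\le\frac{5L}K.$$
The total number of steps is at most $KT_0$. Taking $K$ as large as the budget allows gives the claim. ∎

## D Proof of Lower Bounds

### D.1 Proof of Theorem 4.1

Let $\lambda=L/10$ and $h=\eta\lambda$, so that $h\le1/10$ and $\theta h\le1/10$. Choose numbers $s_i$ with $\sum_is_i=0$ and $\frac12\le|s_i|\le1$.

Put $p=1-\theta h$ and $\rho=1-hp$. Since $p(1+\rho)\in[1.71,2]$, there is $\nu\in[\frac32,3]$ with $\nu(1-\theta h\nu)=p(1+\rho)$. Consider
$$F_i(x,y)=\lambda\,(x-s_i,\ \nu y-s_ix),\qquad z^*=(0,0).$$
With $p'=1-\theta h(1+\nu)>0$, the step (2) reads
$$x^+=\rho x+hps_i,\qquad y^+=\rho^2y+hp's_ix+\theta h^2s_i^2.$$
The concave function $V=y-\frac{p'}{2\rho p}x^2$ therefore satisfies
$$V^+=\rho^2V+h^2s_i^2\,\Gamma,\qquad\Gamma:=\theta-\frac{pp'}{2\rho}.\tag{8}$$

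If $\theta\ge1/2$, then $pp'\le1-\frac54h$ and $\rho\ge1-h$, so $\Gamma\ge\theta-\frac12+\frac h8$. If $\theta=0$, then $\Gamma=-1/(2\rho)$.

Start from $z_0=(0,\operatorname{sign}\Gamma)$, so that the problem lies in $\mathcal Q$. Since $1-\rho^2\le2h$, induction on (8) gives
$$(\operatorname{sign}\Gamma)\,V_t\ge\max\big\{\rho^{2t},\ \min\{1,h|\Gamma|/8\}\big\}.\tag{9}$$
If $h\le1/T$, the first term is at least $e^{-4}$. If $h>1/T$, we use the second term.

*(a)* Since $y\ge V$, (9) bounds the $y$-coordinate of every iterate from below, and hence that of every average. The right side of (9) is nonincreasing in $t$ and $V$ is concave. So (9) also survives convex combinations with earlier iterates.

*(b)* Here $|V_t|\ge c/T$ by (9), while $|V_t|\le\|z_t\|+\|z_t\|^2$.

*(c)* Sums of the $s_{i_t}$ over intervals have absolute value at most $n$. Summation by parts gives $|x_t|\le hn$. Since $hn^2\le1/20$,
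$$\frac{x_t^2}{2\rho}\le\frac h{32\rho}\le\frac{|V_t|}2.$$
Thus $y_t\le V_t/2\le-c/T$ for all $t\le T$, and the same holds for every average. ∎

### D.2 Proof of Theorem 5.4

Let $\tau=\eta\mu\le1/10$. If $\tau\le1/(2T)$, take $F_iz=\mu z$ on $\mathbb R$ and $z_0=1$. Every iterate is then at least $1/2$, which proves both parts.

So assume $\tau>1/(2T)$. Put $\omega=\kappa/16$ for part (a) and $\omega=1/200$ for part (b). Set
$$q=\big\lceil\sqrt{1+\omega\log T}\,\big\rceil\ge2,\qquad a=1-\frac{\tau\omega}q,\qquad\rho=1-2\tau,\qquad\gamma=\frac\tau{200}.$$

**Step 1: a filter with $q$ well-conditioned outputs.** We use the classical discrete Laguerre filter. Let $S$ be the $q\times q$ lower shift matrix, and put
$$G=(I+aS)^{-1}(aI+S),\qquad g=\sqrt{1-a^2}\,(I+aS)^{-1}e_1.$$
Since $I-SS^\top=e_1e_1^\top$, we have $GG^\top+gg^\top=I$. In particular $\|G\|\le1$ and $\|g\|\le1$. Also $I-G=(1-a)(I+aS)^{-1}(I-S)$, so $\|I-G\|\le2\tau\omega$.

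On the circle $|\zeta|=1/2$ we have $|(a+\zeta)/(1+a\zeta)|\le1-(1-a)/3$. Cauchy's estimate and $S^q=0$ then give $\|G^s\|\le2^qe^{-s(1-a)/3}$. For $s_0=\lceil3(q+1)/(1-a)\rceil$, it follows that
$$\sum_{s<s_0}G^sgg^\top(G^s)^\top=I-G^{s_0}(G^{s_0})^\top\succeq\tfrac34I,\qquad\tau s_0=O(\log T).\tag{10}$$

**Step 2: the hard problem.** Let $\chi_1,\dots,\chi_n\in\mathbb R^{n-1}$ be the unit vertices of a regular simplex. They satisfy $\sum_i\chi_i=0$ and $\frac1n\sum_i\chi_i\chi_i^\top=I/(n-1)$.

Let $N=q(n-1)$, and let $k$ be the least integer with $N^k>T$. On $x=(x^{(1)},\dots,x^{(k)})$, with $x^{(j)}\in\mathbb R^{N^j}$ and $x^{(0)}:=1$, consider the simultaneous update
$$x^{(j)}\leftarrow\rho(G\otimes I)x^{(j)}+\gamma\,g\otimes\chi_i\otimes x^{(j-1)}.$$
Write it as $x\leftarrow K_ix+c_i$ with $K_i=\bar K+E_i$, where $\bar K$ is the block diagonal part. Then
$$\|\bar K\|\le\rho,\qquad\|E_i\|,\|c_i\|\le\gamma,\qquad\sum_iE_i=0,\qquad\sum_ic_i=0.$$

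Lift this update to pairs $z=(x,X)$, where $X$ is a square matrix with the Frobenius norm:
$$\Phi_i(x,X)=\big(K_ix+c_i,\ \ K_iXK_i^\top+K_ixc_i^\top+c_ix^\top K_i^\top+c_ic_i^\top\big).$$
Define $F_i=(I-\Phi_i)/\eta$ and $z_0=0$. An SGDA step applies the affine map $\Phi_i$. So every iterate has the form $(x_t,x_tx_t^\top)$.

**Step 3: the problem lies in $\mathcal Q$.** The linear part of $\frac1n\sum_i\Phi_i$ has norm at most $\rho+3\gamma^2\le1-\tau$. This gives Assumption 3.2.

Next, $\|K_i-\rho I\|\le2\tau\omega+\gamma\le1/2$. So the linear part of $\Phi_i$ is within $6\tau\omega+6\gamma$ of $\operatorname{diag}(\rho I,\rho^2I)$. Hence
$$A_i=\Delta+R_i,\qquad2\mu I\preceq\Delta\preceq4\mu I,\qquad\|R_i\|\le6\mu\big(\omega+\tfrac1{200}\big),\tag{11}$$
where $\Delta$ is diagonal. In particular $\|A_i\|\le L$.

Finally, $\|F_i0\|\le\mu/100$. So $\|z^*\|\le1/100$ and $\|b_i\|\le L$.

**Step 4: the solution has high rank.** The solution is the fixed point $(0,X^*)$ of $\frac1n\sum_i\Phi_i$. With $X_0:=1$, the diagonal blocks $X_j$ of $X^*$ satisfy
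$$X_j=\rho^2(G\otimes I)X_j(G\otimes I)^\top+\frac{\gamma^2}{n-1}\,gg^\top\otimes I_{n-1}\otimes X_{j-1}.$$
Therefore $X_k=\Sigma^{\otimes k}$, where
$$\Sigma=\frac{\gamma^2}{n-1}\sum_{s\ge0}\rho^{2s}G^sgg^\top(G^s)^\top\otimes I_{n-1}\ \succeq\ \frac{3\gamma^2\rho^{2s_0}}{4n}I\ \succeq\ T^{-C}I.$$
Here we used (10), $\gamma\ge1/(400T)$ and $n\le T$.

The corresponding block of any average has rank at most $T<N^k$, so it annihilates some unit vector. Testing the error on that vector gives
$$\|\bar z-z^*\|\ge\epsilon:=T^{-Ck},\qquad k\le1+\frac{\log T}{\log N}.\tag{12}$$
For $\omega=\kappa/16$ we have $\log N=\Omega(\log(n\kappa\log T))$. Also $\log(n\kappa\log T)\le2\log T$. Thus $k\log T=O(\Lambda)$, which proves (a).

**Step 5: symmetric components.** Now let $\omega=1/200$. Then (12) holds with $\log N=\Omega(\log(n\log T))$, and (11) gives $\|R_i\|\le0.06\mu$. For $\zeta\in\mathbb C$, define
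$$A_i(\zeta)=\Delta+\frac{1+\mathrm i\zeta}2R_i+\frac{1-\mathrm i\zeta}2R_i^\top,\qquad F_i^\zeta z=A_i(\zeta)z+F_i0.$$
The value $\zeta=-\mathrm i$ gives the problem above. Real values of $\zeta$ give Hermitian matrices.

For $|\zeta|\le15$ we have $\|A_i(\zeta)-\Delta\|\le\mu$, so every step contracts by the factor $1-\tau$. The solution, and all iterates started from $0$, then have norm at most $1/100$.

Fix an order and weights, and let $\mathsf E(\zeta)$ be the error vector of the average. It is analytic and bounded by $1$ on $|\zeta|\le15$. By (12), $\|\mathsf E(-\mathrm i)\|\ge\epsilon$.

Interpolate $\mathsf E$ at $J\ge2$ equally spaced nodes $-1=\zeta_1<\dots<\zeta_J=1$. At $-\mathrm i$, the absolute values of the Lagrange basis polynomials sum to at most
$$\frac{(\sqrt2(J-1))^{J-1}}{(J-1)!}\le4^J.$$
Hermite's contour formula bounds the remainder there by $\frac{15}{14}(\sqrt2/14)^J\le4^{-J}$. Hence
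$$\epsilon\le4^J\max_j\|\mathsf E(\zeta_j)\|+4^{-J}.$$
Taking the least $J\ge2$ with $4^{-J}\le\epsilon/2$ gives $\max_j\|\mathsf E(\zeta_j)\|\ge c\epsilon^2$.

The nodes depend on neither the order nor the weights. Take the direct sum of these $J$ problems, regard it as a real problem, and divide its constant terms by $J$. The result lies in $\mathcal Q$ and has symmetric matrices with spectra in $[\mu,5\mu]$. Every average has error at least $c\epsilon^2/J$. Since $J=O(\log(1/\epsilon))$, this proves (b). ∎
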